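\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}

\title{Berry--Esseen Bounds for H\"older Norms of $U$-Processes with Application to Robust Detection of a Changed Segment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ra\v ckauskas and Wendler showed that weighted $U$-statistic tests for a changed segment converge under the null hypothesis to a H\"older type norm of the Brownian bridge. We bound the error of this approximation in the Kolmogorov distance. For independent data and a bounded kernel, such as the Wilcoxon kernel, the error is $O(n^{-1/2})$, with no logarithmic factor, for every weight exponent $\gamma<1/2$. For kernels with $p$ moments we obtain an explicit power of $n$, which is optimal whenever $p\ge4$ or $\gamma\ge1/8$. The upper bounds also hold with estimated variance. They follow from a Berry--Esseen inequality for weighted scan statistics of randomly permuted scores. For absolutely regular data we prove a polynomial rate under the original assumptions, and every rate $n^{-\kappa}$, $\kappa<1/2$, if all moments exist and the mixing is fast.
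\end{abstract}

\section{Introduction}

Suppose that we observe $X_1,\dots,X_n$ and want to decide whether the sample is stationary, or whether the observations in some unknown segment $\{k+1,\dots,m\}$ have a different distribution from the rest. The usual procedure, going back to Levin and Kline \cite{LK}, compares every segment with its complement and takes the largest discrepancy. Ra\v ckauskas and Suquet \cite{RS} used H\"older weights to gain power against short segments. Ra\v ckauskas and Wendler \cite{RW} made these tests robust by measuring the discrepancy with a two-sample $U$-statistic. Their main theorems identify the null limit for independent and for absolutely regular observations. They do not say how far the true level of the test can be from its nominal level.

The later work on such processes that we know of also concerns weak convergence. Dehling, Vuk and Wendler \cite{DVW} treat weighted $U$-statistics for a single change point. Giraudo \cite{G} proves H\"olderian limit theorems for one-sample $U$-processes of mixing data, and Mies \cite{Mi} studies partial sums in Besov--Orlicz norms.

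Two classical methods give rates for functionals of partial sums. Nagaev \cite{N} and Sakhanenko \cite{Sa} obtained the order $n^{-1/2}$ for the probability that a random walk stays between two fixed Lipschitz curves. Our statistic is not of this form, because it constrains all pairs of time points, is tied down at $n$, and is nonlinear in the data. The strong approximation of Koml\'os, Major and Tusn\'ady \cite{KMT} applies to general functionals, and it has been extended to functions of independent innovations by Berkes, Liu and Wu \cite{BLW} and Li and Wu \cite{LW}. But already for the unweighted CUSUM statistic it gives only $n^{-1/2}\log n$ under exponential moments, and $n^{-(p-2)/(2p+2)}$ under $p$ moments. For Gaussian data, tail approximations were derived by Siegmund \cite{Si}.

In this article we strengthen both null limit theorems of \cite{RW} to error bounds. For independent data the bound has the optimal exponent outside a small range of parameters. We are not aware of an earlier bound of order $n^{-1/2}$ for these weighted statistics, even for the CUSUM or the Wilcoxon kernel.

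The proof conditions on the unordered sample, as in the theory of permutation tests (see Antoch and Hu\v skov\'a \cite{AH}), and embeds the resulting walk in a Brownian bridge by Skorokhod's method. The uniform error of this embedding is at least of order $n^{-1/4}$. However, that error comes from a random change of time, to which a maximum is insensitive. For the ordinary maximum of a random walk this idea goes back to Sawyer \cite{Saw}. We also stop at a first crossing, a familiar device in boundary problems (see Borovkov and Novikov \cite{BN}). The main additional tools are a local estimate for nearly extremal segments of the bridge, and a resampling argument showing that such segments rarely end in a large step of the embedding.

Section \ref{sec:res} states the results. Section \ref{sec:bb} contains the estimate for the Brownian bridge, and Section \ref{sec:perm} the inequality for permuted scores. The upper bounds are deduced in Section \ref{sec:null}, and the lower bounds are proved in Section \ref{sec:low}.

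\section{Error bounds for tests based on $U$-statistics}\label{sec:res}

Let the $X_i$ take values in a measurable space and have common law $P_X$. Let $h$ be a measurable kernel that is antisymmetric, $h(x,y)=-h(y,x)$. Examples are the CUSUM kernel $x-y$ and the Wilcoxon kernel $\mathbf 1_{\{x<y\}}-\mathbf 1_{\{y<x\}}$. Fix $0\le\gamma<1/2$ and put $\rho(t)=[t(1-t)]^\gamma$, with $\rho\equiv1$ if $\gamma=0$. The test statistic is
\[
T_n(\gamma,h)=\max_{0\le k<m\le n}\frac{|\Delta_{h,n}(k,m)|}{\rho((m-k)/n)},\qquad
\Delta_{h,n}(k,m)=\sum_{i\in(k,m]}\ \sum_{j\in(0,n]\setminus(k,m]}h(X_i,X_j),
\]
where $0/0=0$. With a standard Brownian bridge $B$, set
\[
T_\gamma=\sup_{0\le s<t\le1}\frac{|B(t)-B(s)|}{\rho(t-s)},\qquad F(x)=P(T_\gamma\le x).
\]
We use Hoeffding's decomposition $h(x,y)=h_1(x)-h_1(y)+g(x,y)$, where $h_1(x)=\int h(x,y)P_X(dy)$. The variance $\sigma_h^2=Eh_1^2(X_1)$ is estimated by
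\[
\hat\sigma_n^2=\frac1n\sum_{i=1}^n\Big(\frac1n\sum_{j=1}^nh(X_i,X_j)\Big)^2 .
\]
For a constant or random normalization $\sigma$, define
\[
d_n(\sigma)=\sup_{x\in\mathbb R}\big|P\big(n^{-3/2}T_n(\gamma,h)\le x\sigma\big)-F(x)\big|.
\]
This bounds the error in the level of the test at all nominal levels. Theorem 1 of \cite{RW} states that $d_n(\sigma_h)\to0$ for iid data if $E|h(X_1,X_2)|^p<\infty$ and $\gamma<1/2-1/p$. Our main result is the following.

\begin{teo}\label{thm:iid}
Let $(X_i)$ be iid, let $p>2$ and $0\le\gamma<1/2-1/p$. Assume that $\sigma_h>0$, $E|h_1(X_1)|^p<\infty$ and $E|h(X_1,X_2)|^{\min(p,3)}<\infty$. Then
\[
d_n(\sigma_h)+d_n(\hat\sigma_n)\le Cn^{-\kappa(p,\gamma)},\qquad
\kappa(p,\gamma)=\min\Big\{\frac12,\ p\Big(\frac12-\gamma\Big)-1,\ 1-\frac2p\Big\}.
\]
The constant depends only on $p$, $\gamma$, $\sigma_h$ and the two moments. In particular, for a bounded kernel the bound is $Cn^{-1/2}$ for every $\gamma<1/2$.
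\end{teo}

The moment assumptions follow from that of \cite{RW}, and they are weaker when $p>3$. The first two terms in $\kappa(p,\gamma)$ cannot be improved.

\begin{teo}\label{thm:low}
Let $h(x,y)=x-y$ and let $(X_i)$ be iid.
\begin{itemize}
\item[(a)] If $X_1$ is standard normal and $0\le\gamma<1/2$, then $\liminf_n n^{1/2}d_n(\sigma_h)>0$.
\item[(b)] For $p>2$ and $0\le\gamma<1/2-1/p$ there is a law with $E|X_1|^p<\infty$ such that, for some $c>0$ and all large $n$,
\[
d_n(\sigma_h)\ge c\,n^{1-p(1/2-\gamma)}(\log n)^{-p-2}.
\]
\end{itemize}
\end{teo}

The third term in $\kappa(p,\gamma)$ is redundant if $p\ge4$ or $\gamma\ge(p-2)^2/(2p^2)$, and one of these holds whenever $\gamma\ge1/8$. In all these cases $\kappa(p,\gamma)$ is therefore the best exponent in Theorem \ref{thm:iid}. For example, if $\gamma\ge1/8$, then $p$ moments guarantee the rate $n^{-1/2}$ if and only if $p\ge3/(1-2\gamma)$. We have not determined the best exponent when both $p<4$ and $\gamma<(p-2)^2/(2p^2)$.

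For a stationary sequence, let $(\beta_k)$ be the coefficients of absolute regularity, and let
\[
\sigma_\infty^2=Eh_1^2(X_1)+2\sum_{k\ge2}Eh_1(X_1)h_1(X_k).
\]

\begin{teo}\label{thm:mix}
Let $(X_i)$ be strictly stationary, with $\sigma_\infty>0$. Assume that, for some $2<r<q$,
\[
\sup_{i,j}E|h(X_i,X_j)|^q<\infty,\qquad\sum_kk\beta_k^{1-2/q}<\infty,\qquad\sum_kk^{r/2-1}\beta_k^{1-r/q}<\infty .
\]
\begin{itemize}
\item[(a)] If $\gamma<1/2-1/r$, then $d_n(\sigma_\infty)=O(n^{-\kappa})$ for some $\kappa>0$.
\item[(b)] If the moment condition holds for all $q$, and $\beta_k=O(k^{-K})$ for all $K$, then $d_n(\sigma_\infty)=O(n^{-\kappa})$ for all $\kappa<1/2$ and all $\gamma<1/2$.
\end{itemize}
\end{teo}

Part (a) has the assumptions of Theorem 2 of \cite{RW}. Part (b) covers the Wilcoxon test for geometrically mixing data. By Theorem \ref{thm:low}(a), it fails for $\kappa>1/2$.

\section{Nearly extremal segments of the Brownian bridge}\label{sec:bb}

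In this section and the next, constants depend only on $\gamma$ and on the exponents $p,q,K$. A \emph{window} is a pair $0\le s\le t\le1$. Its \emph{width} $\ell=\ell(s,t)=\min(t-s,1-t+s)$ is the distance between its endpoints on the circle $\mathbb R/\mathbb Z$. The law of the increments of $B$ is invariant under rotations and reflections of this circle. We have
\begin{equation}\label{rho}
\ell^\gamma/2\le\rho(t-s)\le1,\qquad|\rho'(t)|\le1/\min(t,1-t).
\end{equation}
A superscript $(\delta)$ on a statistic restricts the supremum to windows of width at most $\delta$. For $q(1/2-\gamma)>1$ and $x>0$,
\begin{equation}\label{bb}
E\big(T_\gamma^{(\delta)}\big)^q\le C\delta^{q(1/2-\gamma)-1},\qquad 1-F(x)\le Cx^{-q},\qquad F(x)\le Cx^q .
\end{equation}
For the first bound, cover the windows of width in $(w/2,w]$ by $O(1/w)$ arcs of length $2w$, and sum over $w=\delta,\delta/2,\dots$. The second follows from the first. The third holds because $T_\gamma\ge\sup|B|$ and the values of $B$ at finitely many interior points have a bounded joint density.

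We also use the classical formula for the crossing of a line. If $V$ is a Brownian bridge from $0$ to $y$ over the time interval $[0,d]$, and $\alpha,\lambda\ge0$, then
\begin{equation}\label{line}
P\big(V(r)\le\alpha+\lambda r\text{ for all }r\le d\big)=1-e^{-2\alpha(\alpha+\lambda d-y)_+/d}\le\frac{2\alpha(\alpha+\lambda d+|y|)}d .
\end{equation}

Fix $x>0$ and put
\[
x_*=\min(x,1/x),\qquad D(s,t)=|B(t)-B(s)|-x\rho(t-s),\qquad\Phi=\max_{s\le t}D(s,t).
\]
Thus $T_\gamma\le x$ if and only if $\Phi\le0$. We call a window \emph{$u$-critical} if $\Phi\le u$ and $D(s,t)\ge-u$.

\begin{lem}\label{lem:crit}
Let $K\ge1$, $0<\delta_0\le\delta\le1/2$ and $0<u\le\delta_0x_*/20$, and let $J$ be an arc of length $|J|\ge0$. The probability that some $u$-critical window has an endpoint in $J$ and width in $[\delta_0,\delta]$ is at most
\[
Cu\,(|J|+u^2)\,(\delta x_*)^K .
\]
\end{lem}

\begin{proof}
Cover $J$ by arcs of length $u^2$ and the range of widths by dyadic intervals. It then suffices to prove the bound $Cu^3(\delta x_*)^K$ for $J=[0,u^2]$ and widths in $[\delta,\delta']$, where $\delta'=\min(2\delta,1/2)$ and $u\le\delta x_*/20$. By reflection and change of sign, at the cost of a factor $4$, we need only consider windows with
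\begin{equation}\label{pair}
s\in J,\qquad\delta\le t-s\le\delta',\qquad B(t)-B(s)\ge x\rho(t-s)-u .
\end{equation}
The increments of $B$ on the arc $[-0.1,0.8]$ have density at most $\sqrt{10}$ with respect to those of a Wiener process $V$. So we may replace $B$ by $V$, retaining from $\Phi\le u$ the constraints
\begin{equation}\label{constr}
|V(r)-V(r')|\le x\rho(|r-r'|)+u\le2x,\qquad r,r'\in[-0.1,0.8].
\end{equation}

Let $\zeta$ be the first $t$ for which (\ref{pair}) holds with some $s$. This is a stopping time. If it is finite, then $V$ oscillates by at least $x\delta^\gamma/4$ on $[0,3\delta]$. Hence, for any $K_1$,
\[
P(\zeta<\infty)\le C(\delta^{1/2-\gamma}/x)^{2K_1}.
\]
Let $d=\delta/10$, and let $\omega$ be the oscillation of $V$ on $J$. Move one endpoint of the window $(s,\zeta)$ and compare (\ref{pair}) with (\ref{constr}). By (\ref{rho}) and $2xu^2/\delta\le u$, the event in question implies the following.
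\begin{itemize}
\item[(i)] On each of $[-d,0]$ and $[u^2,u^2+d]$ we have $V(r)-V(e)\ge-(3u+\omega)-2x|r-e|/\delta$, where $e$ is the endpoint of that interval lying in $J$.
\item[(ii)] $V(\zeta+r)-V(\zeta)\le2u+2xr/\delta$ for $0\le r\le d$.
\item[(iii)] The oscillation of $V$ on $[0.6,0.8]$ is at most $2x$.
\end{itemize}
By (\ref{constr}), we may add to (i) and (ii) that the increment over each interval concerned has modulus at most $2x$, and to (i) that $\omega\le2x$.

Since $\zeta+d<0.6$ when $\zeta$ is finite, (iii) is independent of the other conditions. Its probability is at most $C\min(1,x)^{K_2}$ for any $K_2$. Given the path up to $\zeta$, which determines (i), the probability of (ii) is at most $Cux/\delta$ by (\ref{line}). Finally, condition on the path outside the interiors of the two intervals in (i). This determines $\omega$ and $\zeta$, and leaves two independent bridges. So (i) has conditional probability at most $C(3u+\omega)^2x^2/\delta^2$.

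As $E\omega^4\le Cu^4$, the Cauchy--Schwarz inequality gives the total bound
\[
Cu^3(x/\delta)^3(\delta^{1/2-\gamma}/x)^{K_1}\min(1,x)^{K_2}.
\]
Choose first $K_1$ and then $K_2$ large.
\end{proof}

\begin{cor}\label{cor:lip}
For all real $x,y$ and all $c>0$, we have $|F(x)-F(y)|\le C|x-y|$ and $|F(cx)-F(x)|\le C|\log c|$.
\end{cor}

\begin{proof}
Fix $x>0$ and let $u\downarrow0$, with $\delta_0=20u/x_*$. If $|T_\gamma-x|<u$, then either $T_\gamma^{(\delta_0)}>x-u$, or there is a $u$-critical window of width at least $\delta_0$. By (\ref{bb}) and Lemma \ref{lem:crit}, this has probability at most $Cux_*+o(u)$. So $F$ is continuous, and its Dini derivatives at $x>0$ are bounded by $C\min(x,1/x)$.
\end{proof}

\section{Permuted partial sum process}\label{sec:perm}

Let $a_1,\dots,a_n$ be real numbers with $\sum a_i=0$ and $\sum a_i^2=1$. For a uniform random permutation $\pi$, put $Y_i=a_{\pi(i)}$, $S_k=Y_1+\dots+Y_k$, and
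\[
T(a)=\max_{0\le k<m\le n}\frac{|S_m-S_k|}{\rho((m-k)/n)},\qquad\eps=\Big(\sum_{i=1}^na_i^4\Big)^{1/2}.
\]

\begin{teo}\label{thm:perm}
For every $0\le\gamma<1/2$ and $p>2$ there is a constant $C$ such that, for all $n$ and all such $a$,
\[
\sup_x|P(T(a)\le x)-F(x)|\le C\Big(\eps+n^{\gamma p}\sum_{i=1}^n|a_i|^p\Big).
\]
\end{teo}

We may and do assume throughout this section that $\eps$ is smaller than a suitable constant. Note that $1/n\le\eps^2$. Put $b_k=1-k/n$. The sequence $(S_k/b_k)_{0\le k<n}$ is a martingale, with differences
\[
\xi_k=b_k^{-1}\big(Y_k-E(Y_k\mid Y_1,\dots,Y_{k-1})\big).
\]

\begin{lem}
If $\sum c_i=0$ and $q\ge2$, then
\begin{equation}\label{ros}
E\max_{j\le k}\Big|\sum_{i\le j}c_{\pi(i)}\Big|^q\le C\Big[\Big(\frac kn\sum c_i^2\Big)^{q/2}+\frac kn\sum|c_i|^q\Big].
\end{equation}
If $q(1/2-\gamma)>1$, then
\begin{equation}\label{short}
E\big(T^{(\delta)}(a)\big)^q\le C\Big(\delta^{q(1/2-\gamma)-1}+n^{\gamma q}\sum|a_i|^q\Big).
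\end{equation}
\end{lem}

\begin{proof}
For $k\le n/2$, Doob's inequality for the martingale above, formed with the $c_i$, removes the maximum. A convex function of a sum sampled without replacement has no larger mean than under sampling with replacement \cite[Theorem 4]{H}. Rosenthal's inequality then gives (\ref{ros}). For larger $k$, split the sum into at most three parts.

By the covering used for (\ref{bb}), the widths in $(w/2,w]$ contribute at most $Cw^{-1-\gamma q}(w^{q/2}+w\sum|a_i|^q)$ to (\ref{short}). If $\gamma>0$, sum over $w=2^{-j}\delta\ge1/n$. If $\gamma=0$, the covering with $w=\delta$ already accounts for all windows.
\end{proof}

\subsection{Embedding in a Brownian bridge}

Apply a nonrandomized Skorokhod embedding, such as that of Dubins (see \cite{O}), successively to the finitely supported conditional laws of the $\xi_k$. This realizes $S_k/b_k=W(\tau_k)$ for $k<n$, where $0=\tau_0\le\tau_1\le\cdots$ are stopping times of a Wiener process $W$ that is bounded up to $\tau_{n-1}$. Set
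\[
M(t)=W\big(t/(1-t)\big),\qquad B(t)=(1-t)M(t),\qquad t_k=\tau_k/(1+\tau_k),
\]
and $t_n=t_{n+1}=1$. Then $B$ is a Brownian bridge. Let $(\cF_t)$ be its completed filtration, and write $E_k=E(\,\cdot\mid\cF_{t_k})$. We have $E_{k-1}(\tau_k-\tau_{k-1})=E_{k-1}\xi_k^2$.

The interval $[t_{k-1},t_k]$ is the $k$th \emph{step}. For $k<n$ define its \emph{size} $z_k$ by
\[
z_k=(1-t_{k-1})\tilde z_k,\qquad
\tilde z_k=(\tau_k-\tau_{k-1})^{1/2}+\max_{t_{k-1}\le t\le t_k}|M(t)-M(t_{k-1})|.
\]
Put $\theta_k=(1-t_{k-1})^2(\tau_k-\tau_{k-1})$, so that $t_k-t_{k-1}\le\theta_k\le z_k^2$. The Burkholder--Davis--Gundy and Doob inequalities give, for $q\ge2$,
\begin{equation}\label{mom}
E_{k-1}\tilde z_k^{2q}\le CE_{k-1}|\xi_k|^{2q}\le\frac{C\eps^q}{nb_k^{2q+1}} .
\end{equation}
Call step $k<n$ \emph{regular} if
\[
E_{k-1}z_k^4\le C_0\,\eps^2(1-t_{k-1})^{-1}E_{k-1}\theta_k ,
\]
where $C_0$ is a sufficiently large absolute constant. Regularity is determined at time $t_{k-1}$.

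A pair $(t,k)$ is \emph{matched} if $t_k\le t\le t_{k+1}$. For a matched pair with $t<1$,
\begin{equation}\label{split}
|B(t)-S_k|\le H(t,k)+|t-k/n|\,|M(t_k)|,
\end{equation}
where $H(t,k)=(1-t)|M(t)-M(t_k)|$. Note that $H(t,k)\le z_{k+1}$ if $k+1<n$.

\begin{lem}\label{lem:clock}
(a) For $2\le L\le\eps^{-2/3}$, let $G_L$ be the event that
\[
|t-k/n|\le\eps L^{1/8}\quad\text{and}\quad|M(t)|\le L^{3/4}
\]
for all matched pairs with $t\le1-L^{-5/4}$. Then $P(G_L^c)\le CL^{-K}$ for every $K$.

(b) There is an event $\Omega_0$ with $P(\Omega_0^c)\le C\eps$ on which the following holds. All matched pairs satisfy $|t-k/n|\le2\eps^{5/6}$ and $|B(t)-S_k|\le2\eps^{2/5}$. Every step starting in $[0,1-\eps^{5/6}]$ is regular and has size at most $\eps^{2/5}$.
\end{lem}

\begin{proof}
Let $Q_k=\sum_{i>k}Y_i^2$ and $\Xi=1+\eps^{-1}\max_k|Q_k-b_k|+\max_kS_k^2$. Applying (\ref{ros}) to $a_i^2-1/n$ and to $a_i$ gives $E\Xi^q\le C$ for every $q$. A direct computation shows that
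\[
nb_kb_{k-1}E_{k-1}\xi_k^2=b_k^{-1}\big(Q_{k-1}-S_{k-1}^2/(nb_{k-1})\big).
\]
Consequently
\begin{equation}\label{var}
|nb_kb_{k-1}E_{k-1}\xi_k^2-1|\le\eps\,\Xi/b_k\qquad\text{if }b_k\ge\eps .
\end{equation}
Now $\sum_{j\le k}(nb_jb_{j-1})^{-1}=b_k^{-1}-1$. We use (\ref{var}) for the compensator of $\tau_k$, and the martingale Rosenthal inequality with (\ref{mom}) for its martingale part. This yields
\begin{equation}\label{tau}
\Big\|\max_{k:\,b_k\ge b}|1+\tau_k-b_k^{-1}|\Big\|_q\le C\eps b^{-2},\qquad\eps\le b\le1 .
\end{equation}

(a) Let $b=L^{-5/4}$ and $A=L^{1/8}/3$, so that $3A\eps/b\le\eps^{1/12}$. Apply (\ref{tau}) on dyadic ranges of $b_k$. Outside an event of probability $CA^{-q}\log L$, we get $|1+\tau_k-b_k^{-1}|\le A\eps b_k^{-2}$ whenever $b_k\ge b/2$. Since $1-t_k=(1+\tau_k)^{-1}$, these $k$ satisfy $|t_k-k/n|\le2A\eps$, and the last of them has $t_k>1-b$. Hence $|t-k/n|\le2A\eps+1/n\le3A\eps$ for matched pairs with $t\le1-b$. Moreover, $\max_{t\le1-b}|M(t)|$ has $L^q$ norm at most $CL^{5/8}$. Take $q$ large.

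(b) Take $L=\eps^{-2/3}$, so that $b=\eps^{5/6}$. Let $\Omega_0$ be the part of $G_L$ on which $\Xi\le\eps^{-1/12}$ and
\[
\max_{b_k\ge b/2}2b_k\tilde z_k\le\eps^{2/5},\qquad\max_{t\ge1-b}|B(t)|\le\eps^{2/5},\qquad\max_{b_k\le2b}|S_k|\le\eps^{2/5}.
\]
Markov's inequality with large exponents, together with (\ref{ros}) and (\ref{mom}), gives $P(\Omega_0^c)\le C\eps$.

On $\Omega_0$, if $t_{k-1}\le1-b$, then $b_k$, $b_{k-1}$ and $1-t_{k-1}$ agree within a factor $2$. Hence $k<n$ and $z_k\le\eps^{2/5}$. Also $E_{k-1}\theta_k\ge c/n$ by (\ref{var}), so regularity follows from (\ref{mom}). For matched pairs with $t\le1-b$, the claims follow from (\ref{split}) and the definition of $G_L$. If $t>1-b$, then $k/n\ge1-2b$, and we bound $B(t)$ and $S_k$ separately.
\end{proof}

\subsection{Comparison of the two maxima}

Set $\delta_0=\eps^{1/100}$ and $x_0=\delta_0^{(1/2-\gamma)/2}$. By (\ref{bb}), both $F(x_0)$ and $1-F(1/x_0)$ are $O(\eps)$. By monotonicity it suffices to prove Theorem \ref{thm:perm} for $x\in[x_0,1/x_0]$. We fix such an $x$.

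Call a window \emph{wide} if its width is at least $\delta_0$. Lemma \ref{lem:crit} applies to wide windows for all $u\le\eps^{1/4}$. Write
\[
D_n(k,m)=|S_m-S_k|-x\rho((m-k)/n).
\]
Suppose that $(s,k)$ and $(t,m)$ are matched, and that one of the windows $(s,t)$, $(k/n,m/n)$ has width at least $2\delta_0$. Then on $\Omega_0$ both are wide, and
\begin{equation}\label{crude}
|D(s,t)-D_n(k,m)|\le4\eps^{2/5}+4\eps^{5/6}\delta_0^{-2}\le\eps^{1/3}/2 .
\end{equation}

To refine this, we consider \emph{levels} $L$, by which we mean the powers of $2$ between $L_0=2^{48}$ and $\eps^{-2/3}$. At level $L$ we always write $u=L\eps$. A window is \emph{$L$-typical} if
\[
t\le1-L^{-5/4}\qquad\text{and}\qquad\ell(s,t)\,x_*\ge L^{-1/8}.
\]
For such a window, with $(s,k)$ and $(t,m)$ matched, (\ref{split}) and (\ref{rho}) give
\begin{equation}\label{fine}
|D(s,t)-D_n(k,m)|\le H(s,k)+H(t,m)+u/8\qquad\text{on }G_L ,
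\end{equation}
because $2\eps L^{7/8}+4\eps L^{1/4}\le u/8$.

We introduce two exceptional events.
\begin{itemize}
\item[$\mathcal E_1$:] There is a wide $L_0\eps$-critical window, or at some level there is a wide $u$-critical window that is not $L$-typical.
\item[$\mathcal E_2$:] $\Omega_0$ occurs, and at some level a wide, $L$-typical, $u$-critical window has an endpoint in a step of size greater than $u/8$.
\end{itemize}

\begin{lem}\label{lem:exc}
$P(\mathcal E_1)+P(\mathcal E_2)\le C\eps$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:crit} with $K=16$ to the whole circle and to the arcs $[1-L^{-5/4},1]$. Since $u\le\eps^{1/3}$,
\[
P(\mathcal E_1)\le C\eps+C\sum_Lu\,(L^{-5/4}+u^2+L^{-2})\le C\eps .
\]

On $\mathcal E_2$, the step concerned is regular. Its size lies in $[v,2v)$, where $v=R\eps$ and $R$ is a power of $2$ with $L/16<R\le\eps^{-3/5}$. It starts in $[r,r+v^2)$ for some multiple $r$ of $v^2$ satisfying
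\[
1-r\ge(16R)^{-5/4}\ge10v^2,
\]
and it is contained in $J=[r,r+5v^2]$. Fix such $R$ and $r$. Let $\mathcal A\in\cF_{r+5v^2}$ be the event that a regular step of size in $[v,2v)$ starts in $[r,r+v^2)$. Let $\mathcal C$ be the event that a wide $16v$-critical window has an endpoint in $J$. It suffices to bound the sum of $P(\mathcal A\cap\mathcal C)$ over $R$ and $r$.

Put $\mu=2C_0R^{-2}/(1-r)$. We first show that
\begin{equation}\label{mark}
P(\mathcal A\mid\cF_r)\le4\mu .
\end{equation}
We may assume $\mu\le1$. A regular step starting in $[r,r+v^2)$ satisfies $E_{k-1}z_k^4\le\mu v^2E_{k-1}\theta_k$. Since $\min(\theta,v^2)\ge\theta-\theta^2/(4v^2)$ and $\theta_k^2\le z_k^4$, it follows that
\[
P(z_k\ge v\mid\cF_{t_{k-1}})\le\mu v^{-2}E_{k-1}\theta_k\le\tfrac43\mu v^{-2}E_{k-1}\min(\theta_k,v^2).
\]
All steps starting in $[r,r+v^2)$, except the last, lie in that interval and satisfy $\theta_k\le2(t_k-t_{k-1})$. So the sum of $\min(\theta_k,v^2)$ over the steps starting there is at most $3v^2$. Summing over $k$ and conditioning on $\cF_r$ proves (\ref{mark}).

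Next we separate $\mathcal A$ from $\mathcal C$. The process $M$ has independent increments. Replace its increments on $J$ by an independent copy, keep all the others, and call the result $M'$. Then $B'(t)=(1-t)M'(t)$ is again a Brownian bridge. Let
\[
\omega=(1-r)\max_{t\in J}|M(t)-M(r)|,
\]
and define $\omega'$ in the same way from $M'$. We have
\[
\|B-B'\|_\infty\le\omega+\omega',\qquad P(\omega\ge yv\mid\cF_r)\le2e^{-y^2/20}.
\]
The event $\{\omega'\le6v\}$ is independent of $B$ and has probability at least $1/2$. If it occurs together with $\mathcal C$ and $\omega<jv$, where $j\ge1$, then $B'$ has a wide $30jv$-critical window with an endpoint in $J$. For $j\le\eps^{-1/10}$, Lemma \ref{lem:crit} bounds the probability of this last event by $C(jv)^3$. Given $\cF_r$, the bridge $B'$ is independent of $(\mathbf 1_{\mathcal A},\omega)$. Splitting according to $(j-1)v\le\omega<jv$, we therefore obtain
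\[
P(\mathcal A\cap\mathcal C)\le C\sum_{j\ge1}(jv)^3\min\big(\mu,e^{-(j-1)^2/20}\big)+2e^{-c\eps^{-1/5}}\le Cv^3\mu^{3/4}.
\]
The sum over $r$ is at most $CvR^{-3/2}\int_0^1(1-r)^{-3/4}dr\le C\eps R^{-1/2}$. The sum over $R$ is then $O(\eps)$.
\end{proof}

\begin{lem}\label{lem:stop}
Let $L$ be a level, $\zeta$ a stopping time and $A\in\cF_\zeta$. Suppose that on $A$ some $L$-typical window $(s,\zeta)$ has $D(s,\zeta)\ge-u$. Then $P(A\cap\{\Phi\le u\})\le CuL^2P(A)$. If moreover $A\subset G_L^c$, this is at most $C\eps/L$.
\end{lem}

\begin{proof}
Let $d=L^{-5/4}$. On $A$ we have $\zeta+d\le1$, $d\le\ell(s,\zeta)/2$ and $x/\ell(s,\zeta)\le L^{1/8}$. If also $\Phi\le u$, then $|B(\zeta+d)-B(\zeta)|\le x+u\le2L^{1/8}$, and for one of the two signs
\[
\pm\big(B(\zeta+r)-B(\zeta)\big)\le2u+2L^{1/8}r,\qquad0\le r\le d .
\]
Condition on $\cF_\zeta$ and $B(\zeta+d)$, and apply (\ref{line}). The last claim follows from Lemma \ref{lem:clock}(a) with $K=4$.
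\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:perm}]
We may assume $\Lambda:=n^{\gamma p}\sum|a_i|^p\le1$. Let $\Omega_1=\Omega_0\setminus(\mathcal E_1\cup\mathcal E_2)$. By Lemmas \ref{lem:clock} and \ref{lem:exc}, $P(\Omega_1^c)\le C\eps$. We bound the probabilities of the two ways in which the statistics can lie on different sides of $x$.

\emph{The event $T_\gamma\le x<T(a)$.} For large $q\ge2p$, the Cauchy--Schwarz inequality, (\ref{short}) and (\ref{bb}) give
\[
P\big(T^{(2\delta_0)}(a)>x,\ T_\gamma\le x\big)\le\Big(x^{-q}E\big(T^{(2\delta_0)}(a)\big)^q\cdot Cx^q\Big)^{1/2}\le C(\eps+\Lambda).
\]
In the remaining case, $D_n(k,m)>0$ for some grid window of width greater than $2\delta_0$. Choose the least such $m$, and then the least such $k$. Put $\zeta=t_m$, or $\zeta=\infty$ if there is no such window. This is a stopping time.

On $\Omega_1\cap\{\Phi\le0,\zeta<\infty\}$, the window $(t_k,t_m)$ is wide and $D(t_k,t_m)>-\eps^{1/3}/2$, by (\ref{crude}). As $\mathcal E_1$ fails, $D(t_k,t_m)<-L_0\eps$, and at some level the event
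\[
A_L=\big\{\zeta<\infty,\ -u\le D(t_k,t_m)<-u/2,\ (t_k,t_m)\text{ is $L$-typical}\big\}
\]
occurs. This event belongs to $\cF_\zeta$. Since $H(t_k,k)=H(t_m,m)=0$ and $D_n(k,m)>0$, (\ref{fine}) shows that $A_L\subset G_L^c$. By Lemma \ref{lem:stop}, $\sum_LP(A_L\cap\{\Phi\le0\})\le C\eps$.

\emph{The event $T(a)\le x<T_\gamma$.} By (\ref{bb}), we may discard $\{T_\gamma^{(2\delta_0)}>x_0\}$ at a cost $C\eps$. Then every window with $D>0$ has width greater than $2\delta_0$. On $\Omega_1$, (\ref{crude}) and the failure of $\mathcal E_1$ give $L_0\eps<\Phi\le\eps^{1/3}/2$. So $u/2<\Phi\le u$ at some level $L$.

For a fixed level, let $\zeta$ be the first $t$ with $\max_{s\le t}D(s,t)\ge u/2$, and let $s$ be the least maximizer. Let $k$ and $m$ be the largest indices with $t_k\le s$ and $t_m\le\zeta$. At the level found above, $(s,\zeta)$ is wide and $u$-critical. As $\mathcal E_1$ and $\mathcal E_2$ fail, the event
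\[
A_L'=\big\{\zeta\le1,\ (s,\zeta)\text{ is $L$-typical},\ \max(H(s,k),H(\zeta,m))\le u/8,\ D_n(k,m)\le0\big\}
\]
occurs. It is determined by the path up to $\zeta$. Since $D(s,\zeta)\ge u/2>3u/8$, (\ref{fine}) shows that $A'_L\subset G_L^c$. By Lemma \ref{lem:stop}, $\sum_LP(A_L'\cap\{\Phi\le u\})\le C\eps$.
\end{proof}

\section{Rate of convergence under null}\label{sec:null}

\subsection{iid sample}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
Normalize $\sigma_h=1$, and let $y_i=n^{-1}\sum_jh(X_i,X_j)$. By antisymmetry,
\[
\sum_{i=1}^ny_i=0,\qquad\Delta_{h,n}(k,m)=n\sum_{i=k+1}^my_i .
\]
An independent uniform permutation of the sample preserves its law, permutes the $y_i$, and leaves $\hat\sigma_n$ unchanged. So on $G=\{1/2\le\hat\sigma_n\le2\}$ we can apply Theorem \ref{thm:perm}, conditionally on the sample, to $a_i=y_i/(\sqrt n\,\hat\sigma_n)$. Using it at $x$ and at $x/\hat\sigma_n$, together with Corollary \ref{cor:lip} and $P(G^c)\le2E|\hat\sigma_n-1|$, we get
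\begin{equation}\label{red}
d_n(1)+d_n(\hat\sigma_n)\le CE\Big[|\hat\sigma_n-1|+n^{-1}|y|_4^2+\min\big(1,n^{\gamma-1/2}|y|_p\big)^p\Big].
\end{equation}
Here $|\cdot|_p$ is the $\ell^p$ norm on $\mathbb R^n$.

Write $y_i=w_i+e_i$, where
\[
w_i=h_1(X_i)-\bar h,\qquad\bar h=\frac1n\sum_jh_1(X_j),\qquad e_i=\frac1n\sum_{j\ne i}g(X_i,X_j).
\]
Let $s=\min(p,3)$ and $\nu=\min(p,4)$. Given $X_i$, the summands of $e_i$ are independent and centered. Hence $E|e_i|^s\le Cn^{-s/2}$ and $E|e|_2^2\le C$. The von Bahr--Esseen inequality with exponent $\nu/2$ gives
\[
E|\hat\sigma_n-1|\le E\Big|\frac1n\sum_ih_1^2(X_i)-1\Big|+E|\bar h|+n^{-1/2}E|e|_2\le Cn^{2/\nu-1}.
\]
Next, $n^{-1}E|y|_4^2\le2n^{-1}E(|w|_\nu^2+|e|_2^2)\le Cn^{2/\nu-1}$. Since $s\le p$, the last term in (\ref{red}) is at most
\[
Cn^{(\gamma-1/2)p}E|w|_p^p+Cn^{(\gamma-1/2)s}E|e|_s^s\le Cn^{1-p(1/2-\gamma)}+Cn^{1-s(1-\gamma)}.
\]
The second summand is dominated by the first if $s=p$, and by $Cn^{-1/2}$ if $s=3$.
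\end{proof}

\subsection{Mixing sample}

The sample is no longer exchangeable, so we use Hoeffding's decomposition and a coupling. Constants may now depend on $h$ and on the law of the sequence. We enlarge the probability space when needed. The moment bound on $h$ also holds under $P_X\otimes P_X$, since this is the total variation limit of the laws of $(X_1,X_j)$.

Normalize $\sigma_\infty=1$ and put $Z_i=h_1(X_i)$. Let $V_n$ be the polygonal line with $V_n(k/n)=n^{-1/2}\sum_{i\le k}Z_i$. Set
\[
U_k=n^{-3/2}\Delta_{h,n}(0,k),\qquad\Gamma_n=n^{-3/2}\max_k|\Delta_{g,n}(0,k)|,\qquad T_*=n^{-3/2}T_n(\gamma,h).
\]
Then $T_*=\max_{k<m}|U_m-U_k|/\rho((m-k)/n)$, and $U_k$ differs from $V_n(k/n)-(k/n)V_n(1)$ by at most $\Gamma_n$.

Under our assumptions, Yokoyama's inequality \cite{Y} gives $E|Z_1+\dots+Z_k|^r\le Ck^{r/2}$. Fix $\gamma<\gamma'<1/2-1/r$. By Kolmogorov's criterion, the $\gamma'$-H\"older norm $\|V_n\|_{\gamma'}$ is bounded in $L^r$. In part (b) it is bounded in every $L^r$. Moreover,
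\begin{equation}\label{mshort}
T_*^{(\delta)}\le C\delta^{\gamma'-\gamma}\|V_n\|_{\gamma'}+Cn^\gamma\Gamma_n .
\end{equation}

Suppose that $B$ is a Brownian bridge on the same space. Suppose also that every $k$ can be paired with some $t\in[0,1]$, and every $t$ with some $k$, so that
\[
|t-k/n|+|B(t)-U_k|\le e_n .
\]
If $4e_n\le\delta$, then (\ref{rho}) gives, with $e_n'=Ce_n\delta^{-2}(1+\|B\|_\infty)$,
\begin{equation}\label{comp}
T_*\le\max\big(T_*^{(\delta)},T_\gamma+e'_n\big),\qquad T_\gamma\le\max\big(T_\gamma^{(\delta)},T_*+e'_n\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:mix}(a)]
Call a sequence of random variables $A_n$ \emph{small} if $P(|A_n|>n^{-c})=O(n^{-c})$ for some $c>0$. Under the present assumptions, $E\Delta_{g,n}(k,m)^2\le Cn(m-k)$ by \cite[Section 5.2]{RW}. Since $\Delta_{g,n}$ is additive over adjacent segments, the Rademacher--Menshov argument gives $\|\Gamma_n\|_2\le Cn^{-1/2}\log n$. Thus $n^\gamma\Gamma_n$ is small.

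Divide the indices into $O(n^{1/4})$ blocks of length $m=\lfloor n^{3/4}\rfloor$, separated by gaps of length $\lfloor n^{1/4}\rfloor$. The absolute values of the sums of $Z_i/\sqrt n$ over the gaps have total expectation $O(n^{-1/8})$. By Berbee's coupling \cite{Be}, the block sums coincide with independent copies outside an event of probability $Cn^{1/4}\beta_{\lfloor n^{1/4}\rfloor}=O(n^{-1/4})$.

Embed these copies in a Wiener process $W$. The embedding durations are iid, have $L^{r/2}$ norm $O(m/n)$, and have mean $(m+O(1))/n$, because $\sum_kk|EZ_1Z_k|<\infty$. By the von Bahr--Esseen and Doob inequalities, the largest distance between an embedding time and the corresponding block end, divided by $n$, is small. The H\"older bounds for $V_n$ and $W$ now show that $\|V_n-W\|_\infty$ is small.

Take $B(t)=W(t)-tW(1)$ and pair $t$ with $\lfloor nt\rfloor$. Then $e_n$ is small. Choose $\delta=n^{-c}$ with $c>0$ sufficiently close to $0$. By (\ref{comp}), (\ref{mshort}) and (\ref{bb}), $T_*-T_\gamma$ is small. Corollary \ref{cor:lip} completes the proof.
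\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}(b)]
Write $A\prec a$ if $P(|A|>n^\eta a)=O(n^{-K})$ for all $\eta,K>0$, uniformly in any indices involved. We construct a coupling with $e_n\prec n^{-1/2}$.

\emph{The degenerate part.} For an integer $s\ge1$, expand the $2s$th power of $\Delta_{g,n}(0,k)=\sum_{i\le k}\sum_{j\le n}g(X_i,X_j)$. Each term has $4s$ indices. Let $m=\lceil n^\eta\rceil$, and suppose that one index is at distance more than $m$ from all the others. Replacing that observation by an independent copy changes the joint law by $O(\beta_m)$ in total variation, and makes the expectation zero. By the moment bounds, the original expectation is $O(\beta_m^{1/2})$. There are $O((nm)^{2s})$ other terms. So the $2s$th moment is $O((nm)^{2s}+n^{4s}\beta_m^{1/2})$, and $\Gamma_n\prec n^{-1/2}$.

\emph{The linear part.} Extend $(Z_i)$ to a two-sided stationary sequence, and let $\cH_j=\sigma(Z_i,i\le j)$. If $Y$ is a function of $(Z_i)_{i\ge j}$, McLeish's inequality \cite{Mc} gives
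\[
\|E(Y\mid\cH_0)-EY\|_s\le C\beta_j^{1/(2s)}\|Y\|_{2s}.
\]
Hence Gordin's decomposition \cite{Go},
\[
\psi_j=\sum_{i>j}E(Z_i\mid\cH_j),\qquad\xi_j=Z_j+\psi_j-\psi_{j-1},
\]
is defined in every $L^s$, and the $\xi_j$ are martingale differences. The variables $\chi_j=Z_j^2+2Z_j\psi_j$ have mean $1$, and
\[
E(\xi_j^2\mid\cH_{j-1})=E(\chi_j+\psi_j^2\mid\cH_{j-1})-\psi_{j-1}^2 .
\]
For $0\le j\le i$ we have $\|E(Z_jZ_i\mid\cH_0)-EZ_jZ_i\|_s\le C\beta_{\max(j,i-j)}^{1/(4s)}$. So $\sum_j\|E(\chi_j-1\mid\cH_0)\|_s<\infty$, and Gordin's decomposition applies to $\chi_j-1$ as well. Thus $\xi_j^2-1$ is a martingale difference plus a telescoping term, both in every $L^s$.

By the martingale Skorokhod embedding \cite[Theorem A.1]{HH}, the $\xi_j$ are the increments of a Wiener process between successive stopping times. The durations $\vartheta_j$ are bounded in every $L^s$, and the $\vartheta_j-\xi_j^2$ are martingale differences. Burkholder's inequality gives
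\begin{equation}\label{dur}
\Big\|\sum_{j=k+1}^l(\vartheta_j-1)\Big\|_s\le C\sqrt{l-k}.
\end{equation}

\emph{Correction of the terminal time.} To form a bridge we need the embedding to end very close to time $1$. For $0\le k<n$ put
\[
\Pi_k=\prod_{j=1}^k\Big(1-\frac{\vartheta_j-1}{n-j}\Big),
\]
and let $c_j>0$ be such that $c_j^2$ is the point of $[1/2,2]$ nearest to $\Pi_{j-1}$. For $j\le n$, rescale the $j$th piece of the Wiener path by $c_j/\sqrt n$ in space and by $c_j^2/n$ in time. Each factor is known when its piece begins. So by the Dambis--Dubins--Schwarz theorem the result is a Wiener process $W$, and
\[
W(\tau_k)=n^{-1/2}\sum_{j\le k}c_j\xi_j,\qquad\text{where }\tau_k=n^{-1}\sum_{j\le k}c_j^2\vartheta_j .
\]

Summation by parts in (\ref{dur}) gives $\sum_{j\le k}(\vartheta_j-1)/(n-j)\prec(n-k)^{-1/2}$. The sum of the squares of these terms is $\prec(n-k)^{-1}$. Fix $\eta>0$. For $k\le n-n^\eta$ it follows that $\Pi_k-1\prec(n-k)^{-1/2}$. So, outside an event of probability $O(n^{-K})$, we have $c_k^2=\Pi_{k-1}$ throughout this range, and then by induction
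\[
1-\tau_k=\Pi_k\,(1-k/n).
\]
For the last $n^\eta$ indices we use $c_j^2\le2$ and $\tau_j-\tau_{j-1}\prec1/n$. As $\eta$ is arbitrary, we obtain for all $k\le n$
\[
c_k-1\prec(n-k+1)^{-1/2},\qquad\tau_k-k/n\prec n^{-1}(n-k+1)^{1/2}.
\]
Burkholder's inequality now gives $\sum_{j\le k}(c_j-1)\xi_j\prec1$, so $W(\tau_k)-V_n(k/n)\prec n^{-1/2}$. Also $\tau_n-1\prec1/n$, whence $W(1)-V_n(1)\prec n^{-1/2}$.

\emph{Conclusion.} Let $B(t)=W(t)-tW(1)$. Pair $k$ with $\min(\tau_k,1)$, and pair $t$ with the last $k\le n$ for which $\tau_k\le t$. The spacings of the $\tau_k$ are $\prec1/n$, so the modulus of continuity of $W$ gives $e_n\prec n^{-1/2}$. Take $\delta=n^{-\eta}$ with $\eta>0$ small. By (\ref{mshort}) and (\ref{bb}), outside an event of probability $O(n^{-K})$,
\[
\max\big(T_*^{(\delta)},T_\gamma^{(\delta)}\big)<\delta^{(\gamma'-\gamma)/2}<T_\gamma .
\]
So (\ref{comp}) gives $T_*-T_\gamma\prec n^{-1/2+2\eta}$. Since $\eta$ is arbitrary, Corollary \ref{cor:lip} completes the proof.
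\end{proof}

\section{Lower bounds}\label{sec:low}

\begin{proof}[Proof of Theorem \ref{thm:low}]
(a) Here $n^{-3/2}T_n(\gamma,h)$ has the law of the variable $T'\le T_\gamma$ obtained by restricting the supremum in $T_\gamma$ to the grid $\{k/n\}$. Fix $0<x_1<x_2$ with $F(x_2)-F(x_1)\ge1/2$, and let $u=\eta n^{-1/2}$ with $0<\eta<1$. There is an $x\in[x_1,x_2]$ such that $F(x+u)-F(x)\ge cu$, where $c>0$ does not depend on $\eta$ or $n$.

Suppose that $x<T'\le T_\gamma\le x+u$, and put $\delta_0=20u/x_*$. Then either $T_\gamma^{(\delta_0)}>x_1$, or some $u$-critical window of width at least $\delta_0$ has an endpoint on the grid. Apply (\ref{bb}) to the first case, and Lemma \ref{lem:crit} to each grid point in the second. The probability is at most $Cnu^3+o(u)=(C\eta^2+o(1))u$. For small fixed $\eta$ and large $n$, we conclude that
\[
P(T'\le x)-F(x)=P(T'\le x<T_\gamma)\ge cu/2 .
\]

(b) Let $X_1$ be symmetric, with $P(|X_1|>t)=t^{-p}(\log t)^{-2}$ for large $t$. Then $E|X_1|^p<\infty$. Segments of length one show that
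\[
n^{-3/2}T_n(\gamma,h)\ge n^{\gamma-1/2}\max_i|X_i-\bar X_n|\ge\tfrac12n^{\gamma-1/2}\max_i|X_i-X_1| ,
\]
where $\bar X_n$ is the sample mean. For large $n$, the right side exceeds $\sigma_h\log n$ if
\[
|X_1|\le2\sigma_h\qquad\text{and}\qquad\max_{2\le i\le n}|X_i|>3\sigma_hn^{1/2-\gamma}\log n .
\]
This event has probability at least $cn^{1-p(1/2-\gamma)}(\log n)^{-p-2}$. On the other hand, $T_\gamma$ is an almost surely finite seminorm of a Gaussian process. By Fernique's theorem, $1-F(\log n)\le Ce^{-c(\log n)^2}$, which is smaller than every power of $n$.
\end{proof}

\end{document}
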